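# Cusps in PathFlow: The Sharp Regularity of a Generator that Follows a Transition Network

Claude

*Autonomous unpublished manuscript*

**Abstract**

A normalizing flow can be asked to sample a Boltzmann distribution and, at the same time, to turn a straight latent segment into a minimum energy path. PathFlow trains such a flow for two metastable states. In this paper, we ask whether one flow can do this for a network of states. Under a general position assumption, no locally Lipschitz flow can once three paths end at one state, because two of them meet in a cusp. Exact solutions do exist among Hölder maps, for every simple network in dimension $d\ge4$ and every tree in dimensions two and three. We determine all pairs of Hölder exponents that the flow and its inverse can have. They depend only on $d$ and on the largest ratio $\kappa$ of the two lowest Hessian eigenvalues at a cusp. For a fixed latent layout, we also prove that the smallest path error of an exact sampler with Lipschitz constant $\Lambda$ is of order $\Lambda^{-d\kappa/(\kappa-1)}$. A polynomial potential with three wells illustrates the results.

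## 1 INTRODUCTION

The equilibrium of a molecular system with potential $V$ is described by the Boltzmann distribution

$$\mu(dx)=\frac1Z\,e^{-\beta V(x)}dx .$$

Its slow dynamics are often summarized by a network whose vertices are metastable states and whose edges are minimum energy paths (MEPs) [Wales, 2003].

A Boltzmann generator [Noé et al., 2019] is an invertible map $F$ that carries a simple latent distribution to $\mu$. PathFlow [2022] gives $F$ a second task. For two states $A$ and $B$, the segment between $F^{-1}(A)$ and $F^{-1}(B)$ should be mapped onto an MEP. The natural extension to many states adds one path loss for each edge, so that the transition network appears in the latent space as a straight-line drawing. We ask whether the map sought by this training exists, and how regular it can be.

The difficulty lies at the bottom of the wells. Steepest descent curves typically enter a minimum along its softest normal mode, and that mode has only two ends. Among any three paths, two therefore arrive tangentially and form a cusp, while their latent segments meet at a positive angle. A Lipschitz map can close an angle into a cusp: in the plane, $z\mapsto(z_1,z_2|z|^{\kappa-1})$ does so. A smooth map can also sample $\mu$. We show that no Lipschitz map does both, and we measure the conflict exactly. Our contributions are as follows:

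- We characterize the Hölder exponents that an exact solution and its inverse can have, including all boundary cases (Theorem 4.1). Without cusps, as in the two-state problem, a locally bi-Lipschitz solution exists.
- We find the optimal trade-off between the Lipschitz constant and the path error, up to constant factors (Theorem 4.2).
- We show that if a whole tube of descent curves is straightened, the flow is forced to be self-similar, and its sharp exponents depend on the full spectrum (Theorem 4.3).

## 2 RELATED LITERATURE

**Transition Paths.** Standard methods for computing MEPs include the nudged elastic band [Jónsson et al., 1998] and the string method [E et al., 2002]. Maragliano et al. [2006] treat minimum free energy paths. The arrival of an MEP along the softest mode is classical, and it enters the stability theory of Liu et al. [2022]. Moreau et al. [2026] apply the string method to diffusion models as an alternative to latent interpolation.

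**Normalizing Flow.** Rehman and Friesecke [2026] prove that RealNVP flows approximate Boltzmann distributions in the Wasserstein distance, with no requirement on paths. Known obstructions to regular generators come from the topology of the support [Cornish et al., 2020] or from low density between modes [Salmona et al., 2022, Tam et al., 2026]. The obstruction here occurs at a mode of a smooth positive density, at every temperature. Maps between prescribed measures go back to Oxtoby and Ulam [1941] and Moser [1965]. We use Moser's method and its noncompact version [Greene and Shiohama, 1979] to assemble our local maps.

**Metric Geometry of Cusps.** The order of contact of two curves is a bi-Lipschitz invariant [Birbrair and Fernandes, 2000], and it also restricts bi-Hölder maps [Fernandes et al., 2018]. The third inequality of Theorem 4.1 is this known observation. Related problems concern cusps formed by maps of finite distortion [Koskela and Takkinen, 2007] and Hölder maps onto spirals [Fraser, 2021]. Our packing arguments are in the spirit of the Hölder bounds of Gromov [1996]. To our knowledge, the two inequalities that come from preserving measure are new, as are the constructions showing that there is no further constraint.

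## 3 MODEL

Let $d\ge2$, and let $V$ be a smooth function on $\mathbb R^d$ with $e^{-\beta V}$ integrable. Smooth always means $C^\infty$. Consider the descent dynamics

$$\dot x=-M(x)\nabla V(x),\tag{1}$$

where $M$ is a smooth field of symmetric positive definite matrices. The choice $M=I$ gives MEPs. If $V$ is a free energy and $M$ is the tensor of Maragliano et al. [2006], we obtain minimum free energy paths.

### 3.1 TRANSITION NETWORKS

A *state* is a nondegenerate local minimum of $V$. A *path* $P_{AB}$ is the closure of the unstable manifold of a nondegenerate index-one saddle whose two branches converge to distinct states $A$ and $B$. A *network* $\Gamma$ is a finite union of paths. It is always assumed simple, meaning that no two paths join the same pair of states. This is needed because two latent points determine only one segment.

At a state $A$, let $0<\lambda_1\le\dots\le\lambda_d$ be the eigenvalues of $M(A)\nabla^2V(A)$. They are *nonresonant* if no $\lambda_i$ equals $\sum_jm_j\lambda_j$ with nonnegative integers $m_j$ of sum at least two. In that case, there are smooth coordinates centered at $A$ in which Eq. (1) reads $\dot x_j=-\lambda_jx_j$ [Sternberg, 1957]. Every trajectory outside the hyperplane $x_1=0$ then has the form

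$$P(t)=(\sigma t,\;c_2t^{k_2},\dots,c_dt^{k_d}),\qquad k_j=\lambda_j/\lambda_1,\quad\sigma=\pm1,\quad t>0.\tag{2}$$

**Assumption 3.1.** At every state of $\Gamma$:

(i) the eigenvalues are nonresonant, and $\lambda_1$ and $\lambda_2$ are simple;

(ii) the paths ending there have the form (2), with pairwise different pairs $(\sigma,c_2)$.

This is a general position condition, and it is in force throughout. We say that $A$ *has a cusp* if two of its paths have the same sign $\sigma$. Every state with three or more paths has a cusp. Define

$$\kappa_A=\begin{cases}\lambda_2/\lambda_1,&\text{if $A$ has a cusp},\\1,&\text{otherwise},\end{cases}\qquad\qquad\kappa=\max_A\kappa_A .$$

### 3.2 NETWORK GENERATORS

A *layout* assigns distinct latent points $z_A$, called *nodes*, to the states, so that the segments $[z_A,z_B]$ corresponding to paths meet only at common endpoints. The base distribution $\nu$ is any probability distribution with a smooth positive density. An example is a mixture of Gaussians centered at the nodes.

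An *exact generator* is a homeomorphism $F$ of $\mathbb R^d$ such that, for all states and paths,

$$F_\#\nu=\mu,\qquad F(z_A)=A,\qquad F([z_A,z_B])=P_{AB}.\tag{3}$$

It has *regularity* $(\alpha,\gamma)\in[0,1]^2$ if $F$ is locally $\alpha$-Hölder and $F^{-1}$ is locally $\gamma$-Hölder. The exponent zero imposes no condition.

In low dimensions, cycles create obstructions unrelated to regularity. A cycle may be knotted when $d=3$, and it may enclose the wrong mass when $d=2$. Our constructions therefore use the following assumption. The negative results do not need it.

**Assumption 3.2.** Either $d\ge4$ or $\Gamma$ is a tree. If $d=2$, the edges at each vertex have the same cyclic order in the layout as in $\Gamma$.

## 4 REGULARITY OF NETWORK GENERATORS

Our main result describes every attainable regularity.

**Theorem 4.1.** *Under Assumptions 3.1 and 3.2, an exact generator of regularity $(\alpha,\gamma)$ exists if and only if*

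$$\alpha\le\alpha^*:=\frac{2+(d-2)\kappa}{1+(d-1)\kappa},\qquad\gamma\le\gamma^*:=\frac{1+(d-1)\kappa}{d\kappa},\qquad\alpha\gamma\le\frac1\kappa .\tag{4}$$

*It can be chosen to be a smooth diffeomorphism away from the nodes.*

The proof is given in Appendix A. If $\kappa=1$, the theorem provides a locally bi-Lipschitz generator. If $\kappa>1$, then $\alpha^*<1$ and $\gamma^*<1$. A finite stack of affine coupling or autoregressive layers with ReLU or ELU networks is locally Lipschitz, so no such flow satisfies Eq. (3), whatever its size, layout and base distribution.

When $d=2$, we have $\alpha^*\gamma^*=1/\kappa$, and a single generator is optimal in both directions. When $d\ge3$ and $\kappa>1$, we have $\alpha^*\gamma^*>1/\kappa$. The optimal pairs then fill an arc of a hyperbola, along which regularity of the sampler is traded for regularity of the encoder.

The exponent $\alpha^*$ comes from a volume count. The first length $t$ of a cusp lies in a tube of volume about $t^{1+(d-1)\kappa}$. The preimage of this tube must contain a sheet spanning the two latent segments, of area about $t^{2/\alpha}$ and of thickness about $t^{\kappa/\alpha}$ in the other $d-2$ directions.

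### 4.1 APPROXIMATION ERROR

We next keep the sampler exact and allow an error in the paths. Fix the layout, the base distribution, and a closed ball $\mathcal B$ containing the layout in its interior. Define

$$\mathcal E(\Lambda)=\inf_F\ \max_{P_{AB}\subset\Gamma}\ d_H\big(F([z_A,z_B]),\,P_{AB}\big),$$

where $d_H$ is the Hausdorff distance. The infimum is over homeomorphisms that satisfy the first two conditions of Eq. (3) and are $\Lambda$-Lipschitz on $\mathcal B$.

**Theorem 4.2.** *Suppose that Assumptions 3.1 and 3.2 hold and that $\kappa>1$. There are $c,C>0$ such that, for all large $\Lambda$,*

$$c\,\Lambda^{-d\kappa/(\kappa-1)}\le\mathcal E(\Lambda)\le C\,\Lambda^{-d\kappa/(\kappa-1)} .$$

*The upper bound is achieved by smooth diffeomorphisms.*

The proof is given in Appendix B. There we also allow the nodes to move within a compact set, as they may during training, and obtain the lower bound with $d+1$ in place of $d$. We do not claim that this second exponent is sharp.

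**Remark 4.1.** The bound $\alpha\le\alpha^*$ and the lower bound of Theorem 4.2 use only an upper bound on the density of $F_\#\nu$ near the cusp. In particular, a locally Lipschitz flow that reproduces a cusp exactly cannot generate any bounded density.

### 4.2 TUBES OF PATHS

One may also want the latent rays near a segment to follow the neighboring descent curves. This stronger requirement involves all normal modes, and it has a cost even for two states. Write $\bar\lambda=\frac1d\sum_j\lambda_j$.

**Theorem 4.3.** *Let $F$ be an exact generator of regularity $(\alpha,\gamma)$. Suppose that, for some state $A$, some $r_0>0$ and all $\theta$ in a nonempty open subset of the unit sphere, the curve $F(z_A+r\theta)$, $0<r\le r_0$, lies on a trajectory of Eq. (1). Then*

$$\alpha\le\lambda_1/\bar\lambda,\qquad\gamma\le\bar\lambda/\lambda_d .$$

*Under Assumption 3.2, there is an exact generator that has this property for all directions at all states and attains both bounds near each state.*

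The proof is given in Appendix C.

## 5 EXAMPLE: A POLYNOMIAL POTENTIAL

Take $M=I$ and $g(x)=(1-x)(2-x)$, and define

$$V(x,y)=\int_0^xs(4+9s)g(s)\,ds+3g(x)(y^2-x^3)+(y^2-x^3)^2 .$$

This is a confining polynomial of degree six. On the curve $y^2=x^3$, its gradient is $g(x)\,(4x,6y)$, which is tangent to the curve. The origin is a minimum with Hessian $\mathrm{diag}(8,12)$. In the coordinates $(x,\,y^2-x^3)$, the Hessians at $(1,\pm1)$ and at $(2,\pm2\sqrt2)$ are respectively

$$\begin{pmatrix}-13&-3\\-3&2\end{pmatrix}\qquad\text{and}\qquad\begin{pmatrix}44&3\\3&2\end{pmatrix}.$$

The first two points are therefore saddles and the last two are minima. The curves $y=\pm x^{3/2}$, $0\le x\le2$, are MEPs. They form a tree that satisfies Assumption 3.1 with $\kappa=3/2$.

By Theorem 4.1, the best exact generator is $4/5$-Hölder with a $5/6$-Hölder inverse. By Theorem 4.2, the best path error is of order $\Lambda^{-6}$. Adding stiffer, nonresonant harmonic coordinates gives an example in every dimension, with

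$$\alpha^*=\frac{3d-2}{3d-1},\qquad\gamma^*=\frac{3d-1}{3d},\qquad\mathcal E(\Lambda)\asymp\Lambda^{-3d}.$$

## 6 CONCLUSION AND PERSPECTIVE

Exact sampling and straight transition paths are compatible with a locally bi-Lipschitz flow for two states, but not for a branching network. The loss of regularity is determined by the dimension and the two softest modes at the cusps. For model design, the proofs suggest placing one explicit singular layer at each state, since the rest of the generator can be smooth. Open questions include the sharp rate for movable nodes, the optimal integrability of the Jacobian, and networks with cycles in dimensions two and three.

## A PROOF OF THEOREM 4.1

We write $f\lesssim g$ if $f\le Cg$ with $C$ independent of the points and scales involved, and $f\asymp g$ if the reverse also holds. Besides Sternberg's theorem, we use three standard facts.

- **(F1)** An orientation-preserving smooth embedding of a closed ball into an open ball containing it extends to a compactly supported diffeomorphism of the open ball [Hirsch, 1976, Chapter 8].
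- **(F2)** Any two smooth positive probability densities on $\mathbb R^d$ are related by an orientation-preserving smooth diffeomorphism [Greene and Shiohama, 1979].
- **(F3)** On a connected open set, a smooth compactly supported function with integral zero is the divergence of a smooth compactly supported field.

### A.1 NECESSITY

There is nothing to prove if $\kappa=1$. Otherwise, choose $A$ with $\kappa_A=\kappa$, use the coordinates of Eq. (2), and set $z_A=0$. Near $0$, the map $F$ changes volumes by bounded factors.

Let $P$ and $P'$ be paths with the same sign, which we take to be $\sigma=1$. Both $P(t)$ and $P'(t)$ are within $O(t^\kappa)$ of $te_1$. Hence, for each fixed $C>0$, the $Ct^\kappa$-neighborhood of $P([0,t])$ has volume

$$\asymp t^{1+(d-1)\kappa}.\tag{5}$$

Let $e\ne e'$ be the unit directions of the two latent segments, and write $F^{-1}(P(t))=r(t)e$. The function $r$ is increasing.

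**The bound on $\alpha\gamma$.** The segments meet at a positive angle, so

$$r(t)\lesssim|F^{-1}(P(t))-F^{-1}(P'(t))|\lesssim t^{\kappa\gamma}.\tag{6}$$

Thus $t\lesssim r(t)^\alpha\lesssim t^{\kappa\alpha\gamma}$. Letting $t\to0$ gives $\alpha\gamma\le1/\kappa$.

**The bound on $\gamma$.** By Eq. (6) and the Hölder continuity of $F^{-1}$, the preimage of the $t^\kappa$-neighborhood of $P([0,t])$ lies in a ball of radius $O(t^{\kappa\gamma})$. By Eq. (5), $t^{1+(d-1)\kappa}\lesssim t^{d\kappa\gamma}$, so $\gamma\le\gamma^*$.

**The bound on $\alpha$.** Assume $\alpha>0$. Let $\Sigma$ be the image of the map

$$Z(\tau,q)=F^{-1}\big((1-q)P(\tau)+qP'(\tau)\big),\qquad(\tau,q)\in[0,t]\times[0,1].$$

On the side $\tau=t$ we have $|F(Z)|\ge t$, and hence $|Z|\ge\ell:=ct^{1/\alpha}$ for some $c>0$. Take any $\varrho\in(0,\ell)$ and $m\in(e\cdot e',1)$. Then:

- $|Z|-\varrho$ is negative for $\tau=0$ and positive for $\tau=t$;
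- $Z\cdot e-m|Z|$ is nonnegative for $q=0$ and nonpositive for $q=1$.

By the Poincaré–Miranda theorem, these two functions have a common zero. Therefore the image of $\Sigma$ under the Lipschitz map $z\mapsto(|z|,z\cdot e)$ contains a triangle of area $\asymp\ell^2$.

Put $s=t^{\kappa/\alpha}$ and choose a maximal $2s$-separated subset of $\Sigma$. The balls of radius $2s$ about its points cover $\Sigma$, so it has $\gtrsim\ell^2/s^2$ points. The open balls of radius $s$ about these points are disjoint, and $F$ maps them into an $O(t^\kappa)$-neighborhood of $P([0,t])$. By Eq. (5),

$$t^{(2+(d-2)\kappa)/\alpha}\asymp\ell^2s^{d-2}\lesssim t^{1+(d-1)\kappa}.$$

This gives $\alpha\le\alpha^*$.

### A.2 LOCAL MAPS

For a vector of positive weights $u$, define

$$\delta^u_tx=(t^{u_j}x_j)_{j\le d},\qquad\|x\|_u=\max_j|x_j|^{1/u_j}.$$

The orbits of $\delta^{\mathbf 1}$, where $\mathbf 1=(1,\dots,1)$, are rays. In Sternberg coordinates, the orbits of $\delta^\lambda$ are the trajectories of Eq. (1).

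**Lemma A.1** (Removing the densities)**.** *For any weights $u$ and any smooth positive density $p$ near $0$, there is a smooth local diffeomorphism at $0$ that preserves every orbit of $\delta^u$ and carries $p\,dx$ to Lebesgue measure.*

*Proof.* Let $n=\sum_ju_j$ and take $x\mapsto\delta^u_{c(x)}x$, where

$$c(x)^n=n\int_0^1p(\delta^u_tx)\,t^{n-1}dt .$$

This map is smooth, with invertible derivative $\delta^u_{c(0)}$ at $0$. In the coordinates $x=\delta^u_s\theta$ with $|\theta|=1$, Lebesgue measure is $s^{n-1}ds$ times a measure in $\theta$. The map fixes $\theta$ and replaces $s^n/n$ by $\int_0^sp(\delta^u_t\theta)t^{n-1}dt$, which proves the claim. □

Applying the lemma on both sides gives two smooth charts for each state.

- The chart $N_A$ sends $0$ to $A$, Lebesgue measure to $\mu$, and orbits of $\delta^\lambda$ to trajectories. The paths still have the form (2). After reflecting a coordinate if needed, $N_A$ preserves orientation.
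- The chart $R_A(z)=c(z)z$ preserves rays. It sends $\nu$, translated by $-z_A$, to Lebesgue measure.

**Lemma A.2** (Changing the weights)**.** *If $u$ and $v$ have the same sum, there is a volume-preserving homeomorphism $\Phi_{u,v}$ of $\mathbb R^d$, a smooth diffeomorphism away from $0$, such that*

$$\Phi_{u,v}\circ\delta^u_t=\delta^v_t\circ\Phi_{u,v}\qquad(t>0).$$

*It preserves the sign of each coordinate, zero included, and leaves $x_j$ unchanged whenever $u_j=v_j$.*

*Proof.* We can pass from $u$ to $v$ by finitely many transfers from a weight that is too large to one that is too small. By composition, it suffices to treat $v-u=m(e_i-e_j)$.

Put $u(s)=u+s(v-u)$. For $x\neq0$, define the smooth function $\rho_s(x)>0$ by $|\delta^{u(s)}_{1/\rho_s}x|=1$. Let $\Phi_{u,v}$ be the time-one map of the Hamiltonian $H_s=mx_ix_j\log\rho_s$ in the variables $(x_i,x_j)$:

$$\dot x_i=mx_i\,(\log\rho_s+x_j\partial_j\log\rho_s),\qquad\dot x_j=-mx_j\,(\log\rho_s+x_i\partial_i\log\rho_s).$$

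The other coordinates are fixed. This field is divergence-free and preserves signs.

The functions $x_k\partial_k\log\rho_s$ are invariant under $\delta^{u(s)}$ and hence bounded. Thus $|\dot x|\lesssim|x|(1+|\log|x||)$. It follows that trajectories exist in $\mathbb R^d\setminus\{0\}$ for unit time in both directions, and that those starting near $0$, or near infinity, remain there. Finally, substitution shows that if $x(s)$ is a trajectory, then so is $\delta^{u(s)}_tx(s)$. This is the stated identity. □

Now fix a state $A$. Set $l=2$ if it has a cusp and $l=1$ otherwise. For each of its paths $P$, let $\bar P$ be the curve (2) with all coordinates $j>l$ set to zero. By Assumption 3.1, the curves $\bar P$ are distinct orbits for the weights $(1,\kappa_A,\dots,\kappa_A)$, and $k_j>\kappa_A$ for $j>l$.

**Lemma A.3** (Flattening the paths)**.** *Near $0$ there is a volume-preserving bi-Lipschitz map $S$, fixing $0$ and a smooth diffeomorphism elsewhere, with $S(\bar P(t))=P(t)$ for every path and all small $t$.*

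*Proof.* Homogeneity refers to the weights $(1,\kappa_A,\dots,\kappa_A)$. On $\mathbb R^d\setminus\{0\}$, choose smooth functions $\chi_P$ of degree zero, equal to one near $\bar P$, whose supports are disjoint and avoid $\{x_1=0\}$. For $j>l$, let $h_{Pj}$ be the antiderivative of $c_j|x_1|^{k_j}$ in the variable $x_l$ that vanishes at $x_l=0$, where $c_j$ is the coefficient of $P$ in Eq. (2). Put

$$H_{Pj}=\chi_Ph_{Pj},\qquad X=\sum_P\sum_{j>l}\big(\partial_lH_{Pj}\,e_j-\partial_jH_{Pj}\,e_l\big).$$

The field $X$ is divergence-free. Each $H_{Pj}$ has degree $k_j+\kappa_A>2\kappa_A$, so its second derivatives are bounded near $0$. Hence $X$ is Lipschitz there, with $X(0)=0$. Let $S$ be its time-one map.

On an invariant neighborhood of $\bar P$, we have $X=\sum_{j>l}c_j|x_1|^{k_j}e_j$. This field moves $\bar P(t)$ to $P(t)$ in unit time. The displacement is $o(t^{\kappa_A})$, so for small $t$ the trajectory stays in that neighborhood. □

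### A.3 OPENING A CUSP

In this subsection, $\kappa$, $\alpha^*$ and $\gamma^*$ refer to the state $A$. The interval in the next lemma is nonempty because $d\le2+(d-2)\kappa$.

**Lemma A.4.** *For each $\alpha\in[1/(\kappa\gamma^*),\alpha^*]$, there is a composition $\Phi$ of maps from Lemma A.2 that takes distinct rays onto the curves $\bar P$ and has regularity $(\alpha,1/(\kappa\alpha))$ near $0$.*

*Proof.* If $\kappa=1$, take the identity. Otherwise, define $a$ and, for $d\ge3$, $b$ by

$$\alpha+(d-1)a=d,\qquad a+(d-2)b=(d-1)\kappa\alpha .$$

The condition $\alpha\ge1/(\kappa\gamma^*)$ is equivalent to $a\le\kappa\alpha$. For $d\geq 3$, the condition $\alpha\le\alpha^*$ is equivalent to $b-a+1\le\kappa$. Therefore

$$1\le a\le\kappa\alpha\le b\le a+\kappa-1 .\tag{7}$$

Set

$$u=(\alpha,a,a,\dots,a),\qquad u'=(\alpha,a,b,\dots,b),\qquad v=(\alpha,\kappa\alpha,\dots,\kappa\alpha),$$

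and let $\Phi=\Phi_{u',v}\circ\Phi_{\mathbf 1,u}$. The outer map leaves the first coordinate unchanged. When $d=2$, we have $a=\kappa\alpha$, the weight $b$ does not occur, and the outer map is the identity.

Both maps preserve the plane of the first two coordinates, on which $\delta^u=\delta^{u'}$. So $\Phi$ takes the rays of this plane onto the orbits of $\delta^v$ in it. These orbits include the curves $\bar P$.

For the estimates, let $\Delta$ denote the difference between the values at two points. If $f$ is smooth away from $0$ and homogeneous of degree $m>0$ for weights $n$, then

$$|\Delta f|\lesssim\varrho^m\sum_j\frac{|\Delta y_j|}{\varrho^{n_j}},\qquad\varrho=\max(\|y\|_n,\|\tilde y\|_n),\tag{8}$$

and each term of the sum is at most $2$. Indeed, by scaling we may assume $\varrho=1$. Then either the two points are close and $f$ is smooth between them, or the sum is bounded below while $f$ is bounded.

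Take two points $z,\tilde z$ near $0$. Let $w,\tilde w$ be their images under $\Phi_{\mathbf 1,u}$, and let $x,\tilde x$ be their images under $\Phi$. Put

$$r=\max(\|w\|_u,\|\tilde w\|_u),\qquad\rho=\max(\|w\|_{u'},\|\tilde w\|_{u'}).$$

By homogeneity, $r\asymp\max(|z|,|\tilde z|)$ and $\rho\asymp\max(\|x\|_v,\|\tilde x\|_v)$. Since $u'_j\ge u_j$, we also have $r\le\rho\le1$.

*Estimate for $\Phi$.* Let $h=|\Delta z|\lesssim r$. By Eq. (8),

$$|\Delta x_1|=|\Delta w_1|\lesssim r^{\alpha-1}h\lesssim h^\alpha,\qquad|\Delta w_j|\lesssim r^{a-1}h\le\rho^{a-1}h\quad(j\ge2).$$

The first bound gives $|\Delta w_1|/\rho^\alpha\lesssim(h/\rho^\kappa)^\alpha$. For $j\ge2$, Eq. (7) gives $u'_j-a+1\le\kappa$, so

$$\frac{|\Delta w_j|}{\rho^{u'_j}}\lesssim\min\Big(1,\frac h{\rho^\kappa}\Big)\le\Big(\frac h{\rho^\kappa}\Big)^\alpha .$$

Applying Eq. (8) to $\Phi_{u',v}$ yields $|\Delta x_j|\lesssim\rho^{\kappa\alpha}(h/\rho^\kappa)^\alpha=h^\alpha$ for $j\ge2$.

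*Estimate for $\Phi^{-1}$.* Now let $h=|\Delta x|$, so that $|\Delta w_1|\le h$. For $j\ge2$, Eqs. (7) and (8) give

$$|\Delta w_j|\lesssim\rho^{u'_j-\kappa\alpha}h\le\rho^{a-\kappa\alpha}h\le r^{a-\kappa\alpha}h .$$

Since $\kappa\alpha\ge1$, we obtain for every $j$

$$\frac{|\Delta w_j|}{r^{u_j}}\lesssim\min\Big(1,\frac h{r^{\kappa\alpha}}\Big)\le\frac{h^{1/(\kappa\alpha)}}r .$$

Applying Eq. (8) to $\Phi_{\mathbf 1,u}^{-1}$ yields $|\Delta z|\lesssim h^{1/(\kappa\alpha)}$. □

### A.4 ASSEMBLING THE GENERATOR

A *local model* at $A$ is a map $\Theta_A=N_A\circ S\circ\Phi$, defined near $0$, that takes distinct rays onto the paths at $A$. Here $\Phi$ is a composition of maps from Lemma A.2, and $S$ is either the map of Lemma A.3 or the identity.

A *conical map* is the time-one map of a field $X_i=\sum_j\partial_j\omega_{ij}$, where $\omega(s,z)$ is antisymmetric, smooth for $z\ne0$, and homogeneous of degree two in the ordinary sense. Such a map is bi-Lipschitz, preserves volume, and takes rays to rays.

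**Lemma A.5.** *Under Assumption 3.2, for any choice of local models there is an exact generator $F$, a smooth diffeomorphism away from the nodes, such that*

$$F(z_A+z)=\Theta_A\circ K_A\circ R_A(z)\tag{9}$$

*for small $z$, where each $K_A$ is conical.*

*Proof. Step 1: Straightening the ends.* Each factor of $\Theta_A$ other than $N_A$ comes from a field whose trajectories near $0$ stay near $0$. Multiplying the field by a bump function localizes the map without changing it near $0$. The chart $N_A$ is localized by (F1). We obtain a homeomorphism $\Psi$, supported near the states and a smooth diffeomorphism away from them, with $\Psi(A+z)=\Theta_A(z)$ for small $z$.

Call an embedded graph a *regular drawing* if its edges are smooth arcs that are straight near their ends. Both the layout $\Gamma_0$ and $\Gamma_1=\Psi^{-1}(\Gamma)$ are regular drawings.

*Step 2: Extending an isotopy.* A smooth isotopy of regular drawings, with straight ends of length bounded below, extends to a compactly supported ambient isotopy that is conical near each vertex, up to translations, and smooth elsewhere.

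To see this, center coordinates at a moving vertex. For each of its unit edge directions $e(s)$, put

$$Y=(e\cdot z)\,\dot e,\qquad\omega_{ij}=(Y_iz_j-Y_jz_i)/d .$$

Since $Y$ is linear and traceless, $\sum_j\partial_j\omega_{ij}=Y_i$. Multiply these potentials by cutoffs of degree zero, with disjoint supports and equal to one near the respective directions, and add them. The resulting field moves each straight end along the isotopy. Using a partition of unity, join these fields to a smooth compactly supported field that follows the rest of the edges.

*Step 3: Finding an isotopy from $\Gamma_0$ to $\Gamma_1$.* Suppose $d\ge4$. Move the vertices through distinct positions, and move short straight ends through distinct directions. Complete this motion to a smooth homotopy of the edges. A double point imposes $d$ equations on three parameters, and a vanishing tangent imposes $d$ equations on two. By transversality, a small perturbation that keeps the ends and the two given drawings fixed is an isotopy.

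For a tree, use induction on the number of edges, starting from a single vertex. In both drawings, retract the same leaf edge to a very short straight stub, keeping its free end straight. The remaining trees are isotopic by induction, and the extension of Step 2 keeps a sufficiently short stub straight. Finally, turn and scale the stub into its target position while avoiding the other edges. This is possible for $d\ge3$, and also for $d=2$ because the cyclic orders agree.

Let $G$ be the resulting map with $G(\Gamma_0)=\Gamma_1$, and let $K_A$ be its conical parts.

*Step 4: Correcting the density.* The chart $R_A$ is joined to the identity by the radial maps $z\mapsto c(z)^sz$. Cutting off their generating fields gives a compactly supported diffeomorphism $R$ that preserves $\Gamma_0$ and satisfies $R(z_A+z)=z_A+R_A(z)$ for small $z$.

By (F2), choose a diffeomorphism $T_0$ carrying $\nu$ to $\mu$. By (F1), choose a compactly supported diffeomorphism $T_1$ equal to $T_0^{-1}$ on a ball containing a neighborhood of $\Gamma$. Set

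$$F_0=T_0\circ T_1\circ\Psi\circ G\circ R .$$

This map sends segments onto paths and satisfies Eq. (9). Let $p$ and $p'$ be the densities of $\nu$ and $(F_0^{-1})_\#\mu$. They agree near the nodes and outside a compact set, so $p'$ is also smooth and positive.

We construct a smooth compactly supported field $W$ with $\operatorname{div}W=p-p'$ that vanishes on $\Gamma_0$ and near the nodes. For each segment, choose orthonormal coordinates in which it lies on the first axis, and take the field

$$\chi(z)\Big(\int_0^{z_2}(p-p')(z_1,q,z_3,\dots,z_d)\,dq\Big)e_2 .$$

Here $\chi$ is a cutoff that equals one near the intersection of the segment with $\operatorname{supp}(p-p')$ and vanishes near the nodes and the other segments. After subtracting the divergences of these fields from $p-p'$, we are left with a function of integral zero and compact support in $\mathbb R^d\setminus\Gamma_0$. This set is connected by Assumption 3.2, so (F3) completes the construction of $W$.

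The densities $p_s=(1-s)p+sp'$ satisfy $\partial_sp_s+\operatorname{div}W=0$. Hence the time-one map $Q$ of $W/p_s$ carries $p$ to $p'$. It is the identity on $\Gamma_0$ and near the nodes, so $F=F_0\circ Q$ has all the required properties. □

To finish the proof of Theorem 4.1, let $(\alpha,\gamma)$ satisfy Eq. (4). All three bounds decrease in $\kappa$, so they also hold with $\kappa_A$ at every state. Write $\gamma_A^*$ for the corresponding value of $\gamma^*$, and apply Lemma A.4 with

$$\alpha_A=\max\big(\alpha,\,1/(\kappa_A\gamma_A^*)\big).$$

Then $\alpha_A\ge\alpha$ and $1/(\kappa_A\alpha_A)\ge\gamma$. Lemmas A.3 and A.5 give an exact generator. Every factor in Eq. (9) other than $\Phi$ is bi-Lipschitz near $0$, so the generator has regularity $(\alpha,\gamma)$. □

## B PROOF OF THEOREM 4.2

### B.1 LOWER BOUND

Let $F$ be admissible in the definition of $\mathcal E(\Lambda)$, with $\Lambda\ge1$ and path error at most $\epsilon$. We may assume that $\epsilon>0$ is small. Take $P$ and $P'$ as in Section A.1, let $\phi$ be the angle between their latent segments, and put $t=\epsilon^{1/\kappa}$.

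There are points $z$ and $z'$ on these segments whose images are within $\epsilon$ of $P(t)$ and $P'(t)$. Thus $|F(z)-F(z')|\lesssim\epsilon$ and $|F(z)-A|\gtrsim t$. It follows that $|z-z_A|\gtrsim t/\Lambda$, and so

$$|z-z'|\ge\ell:=c\,\phi\,t/\Lambda .$$

The preimage of the segment $[F(z),F(z')]$ is an arc from $z$ to $z'$. Put $s=\epsilon/\Lambda$. The arc contains points at each of the distances $0,2s,4s,\ldots\le\ell$ from $z$. The open balls of radius $s$ about these points are disjoint, lie in $\mathcal B$, and number at least $\ell/(2s)$. Their images lie in a single ball of radius $O(\epsilon)$ near $A$. Comparing masses gives $\ell s^{d-1}\lesssim\epsilon^d$, that is,

$$\epsilon^{(\kappa-1)/\kappa}\gtrsim\phi\,\Lambda^{-d}.\tag{10}$$

For a fixed layout, this is the lower bound.

**Remark.** The constant in Eq. (10) is uniform when the nodes range over a compact subset of the interior of $\mathcal B$ and the base density is uniformly bounded below on $\mathcal B$. The far node of the shorter segment is within $O(\phi)$ of the longer segment. Its state is therefore within $O(\Lambda\phi)+\epsilon$ of a path that does not contain it. Hence $\phi\gtrsim1/\Lambda$, and $\epsilon\gtrsim\Lambda^{-(d+1)\kappa/(\kappa-1)}$ even when the nodes move.

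### B.2 UPPER BOUND

At a state with a cusp, set

$$\alpha=\frac d{d-1+\kappa_A},\qquad v=(\alpha,\kappa_A\alpha,\alpha,\dots,\alpha),\qquad\Phi=\Phi_{\mathbf 1,v}.$$

At the other states, let $\Phi$ be the identity. In both cases $\Phi$ takes rays onto the curves $\bar P$. Lemmas A.3 and A.5 give an exact generator of the form $N_A\circ S\circ\Phi\circ K_A\circ R_A$ near each node. We smooth its three singular factors.

At a cusp, multiply each Hamiltonian in the proof of Lemma A.2 by a smooth function that vanishes near $0$ and equals one outside the unit ball. This gives a smooth volume-preserving diffeomorphism $\tilde\Phi$ that preserves the signs of the coordinates and equals $\Phi$ for $|z|\ge C_0$. For small $r$, replace $\Phi$ by

$$\Phi^{(r)}(z)=\delta^v_r\,\tilde\Phi(z/r).$$

This map preserves volume and equals $\Phi$ for $|z|\ge C_0r$. By homogeneity, its derivative on the unit ball is $O(r^{\alpha-1})$.

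Consider the ray that $\Phi$ sends onto $\bar P$. Its part with $|z|\le C_0r$ is now sent to an arc with the same endpoints as before, contained in

$$0\le\sigma x_1\lesssim r^\alpha,\qquad|x_2|\lesssim r^{\kappa_A\alpha},\qquad x_3=\dots=x_d=0 .$$

Comparing points with equal first coordinate shows that the new curve is within Hausdorff distance $O(r^{\kappa_A\alpha})$ of $\bar P$. The Lipschitz map $N_A\circ S$ preserves this order of error.

Next, let $\zeta$ be a smooth function that vanishes near $0$ and equals one on $[1,\infty)$. At every state, multiply the potentials $\omega_{ij}$ of $K_A$ by $\zeta(|z|/\eta)$ and the potentials $H_{Pj}$ of $S$ by $\zeta(|x_1|/\eta)$. By homogeneity, their second derivatives remain bounded near $0$, uniformly in $\eta$. The new maps are therefore smooth, volume-preserving and uniformly Lipschitz. They fix $0$ and differ from the old maps only in neighborhoods that shrink to $0$ as $\eta\to0$. Choosing $\eta$ last makes the additional path error as small as we wish.

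The modified generator is a smooth diffeomorphism that carries $\nu$ to $\mu$ and each node to its state. Choose $r$ at each cusp so that $r^{\alpha-1}$ is a sufficiently small constant multiple of $\Lambda$. For large $\Lambda$, the generator is then $\Lambda$-Lipschitz on $\mathcal B$, and the error at that cusp is

$$O\big(\Lambda^{-\kappa_A\alpha/(1-\alpha)}\big)=O\big(\Lambda^{-d\kappa_A/(\kappa_A-1)}\big).$$

This is largest for $\kappa_A=\kappa$. □

## C PROOF OF THEOREM 4.3

Use the charts $R_A$ and $N_A$, decreasing $r_0$ if needed. Then $F$ fixes $0$, preserves volume, and maps the given rays into orbits of $\delta^v$, where $v=\lambda/\bar\lambda$ has sum $d$. Since $F$ is a homeomorphism,

$$F(r\theta)=\delta^v_{\tau(r,\theta)}F(r_0\theta),$$

where $\tau$ is continuous and increases in $r$ from $0$ to $1$.

Fix $r$ and a small open set $U$ of the given directions. Let $\Omega_r$ be the image of the cone $\{s\theta:0<s\le r,\ \theta\in U\}$. Let $\tau_-$ and $\tau_+$ be the infimum and supremum of $\tau(r,\cdot)$ on $U$. Then

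$$\delta^v_{\tau_-}\Omega_{r_0}\subset\Omega_r\subset\delta^v_{\tau_+}\Omega_{r_0}.$$

Taking volumes gives $\tau_-\le r/r_0\le\tau_+$. Shrinking $U$ shows that $\tau=r/r_0$. Hence $F(tz)=\delta^v_tF(z)$ for all $z$ in the cone and $0<t\le1$.

The image of the cone has nonempty interior. It therefore contains a point $F(z)$ with nonzero first coordinate. Then $|F(tz)|\gtrsim t^{v_1}$, so $\alpha\le v_1$. The image also contains two points $F(z)$ and $F(z')$ that differ only in the last coordinate. Then $|F(tz)-F(tz')|\asymp t^{v_d}$ while $|tz-tz'|\asymp t$, so $\gamma\le1/v_d$.

For the converse, apply Lemma A.5 with $\Theta_A=N_A\circ\Phi_{\mathbf 1,v}$ at each state. By Eq. (9), every ray near the node is mapped to a trajectory. Since $v_1\le1\le v_d$, Eq. (8) shows that $\Phi_{\mathbf 1,v}$ is $v_1$-Hölder and that its inverse is $1/v_d$-Hölder near $0$. □
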